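# Estimating the conditional extreme-value index with a hidden covariate when the censoring times are recorded

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of a conditional extreme-value index under random right-censoring require the covariate to be observed. We study the case when part of it is hidden. The hidden part may change the conditional distributions, including their endpoint, but not their extreme-value indices. The response and the censoring variable are conditionally independent, and their tails have asymptotically proportional hazards. The index is then identified neither by the usual censored data nor by uncensored data. We show that it can be estimated if the censoring time is also recorded for uncensored individuals. An explicit estimator is consistent in all three domains of attraction under a locally uniform first-order condition. Under a bias condition it is asymptotically normal, with a variance that does not depend on the hidden covariate. For short tails of Hall type with remainder exponent $\nu\le1$ and Hölder indices, we find the minimax rates. The rate is $(\log n)^{-\nu}$ when the conditional endpoint is only assumed to be bounded. It is an explicit power of $n$ when the observable tail has a polynomial lower bound and a sufficiently regular endpoint. If the endpoint is not bounded, identification fails.

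**AMS Subject Classifications:** 62G05, 62G20, 62G32, 62N01, 62C20.

**Keywords:** Extreme-value index, hidden covariate, random right-censoring, semi-competing risks, asymptotic normality, minimax rate.

## 1 Introduction

The extreme-value index $\gamma_Y$ of a random variable $Y$ summarizes the shape of its right tail. It is positive in the Fréchet domain of attraction (DA), zero in the Gumbel DA and negative in the Weibull DA; see de Haan and Ferreira [7]. When $Y$ is a survival time, a negative index means that survival has a finite limit, and its value tells how quickly the survival function vanishes there.

Survival times are often right-censored by a variable $C$, so that one sees $T=Y\wedge C$ and $\delta=\mathbb I_{\{Y\le C\}}$. The estimation of $\gamma_Y$ from such data goes back to Beirlant et al. [1] and Einmahl et al. [4]. Covariates were introduced by Ndao et al. [12] for heavy tails and by Stupfler [15] for all three DAs. Recent work on heterogeneous censored extremes includes Bladt and Øhlenschlæger [3] and Bladt and Henningsen [2]. In the model of [15], given the covariate, $Y$ and $C$ are independent, belong to DAs of the same type and have the same right endpoint.

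In practice, only some of the factors acting on survival are measured. Unobserved heterogeneity is known to distort tails (Vaupel et al. [17]). For example, a gamma mixture of exponential distributions is heavy-tailed. Methods for heterogeneous samples, such as that of Einmahl and He [5], estimate the index of the average distribution. We ask instead whether the *conditional* index can be recovered when part of the covariate is hidden.

Two features of [15] suggest a way to do this. In the follow-up study which motivates that paper, $C$ is the time from diagnosis to the end of the study. It is therefore known for every patient, although the estimator does not use it when $\delta=1$. Moreover, the model ties the tail of $C$ to that of $Y$ at every value of the covariate. A recorded censoring time is thus a second measurement of the hidden factors. Data of the form $(T,\delta,C)$ also arise with semi-competing risks (Fine et al. [6]), where $Y$ is the time of a nonterminal event and $C$ the time of death. There a shared, unobserved endpoint is especially natural.

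We show that recording $C$ makes the index estimable under a locally uniform version of the model of [15], by an estimator which needs no model for the hidden covariate. We then find the best possible rates over Hall-type classes in the Weibull DA with remainder exponent at most 1.

Removing a pair-specific scale by taking a ratio is a classical device for matched survival times (Holt and Prentice [9]). Repeated measurements are also known to identify additive models with independent errors (Kotlarski [11]) and proportional frailty models (Honoré [10]). Here, only the tails are restricted and one member of the pair is censored by the other. Qi [13] studies a different identification problem, for a bounded tail seen through a measurement kernel. Without heterogeneity or censoring, optimal rates for the index are due to Hall and Welsh [8]. To the best of our knowledge, the question considered here has not been studied.

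Section 2 describes the model and Section 3 the estimators. Section 4 contains the results on consistency, asymptotic normality and optimal rates. The proofs are in Section 5.

## 2 Framework

Consider $n$ independent copies of $(X,Z,Y,C)$, where $X\in\mathbb R^d$, $Z$ takes its values in an arbitrary measurable space, and $Y,C>0$. Write $W=(X,Z)$. Given $W=w$, the variables $Y$ and $C$ are independent, with continuous conditional survival functions (csfs) $\overline F_Y(\cdot|w)$ and $\overline F_C(\cdot|w)$. The csf of $T$ is $\overline F_T=\overline F_Y\overline F_C$. The data are
$$(X_i,T_i,\delta_i,C_i),\qquad 1\le i\le n,$$
and the $Z_i$ are never observed. Note that $\delta=\mathbb I_{\{T<C\}}$ almost surely.

Fix a point $x$. For $\gamma\in\mathbb R$ and $y\ge0$, let $H_\gamma(y)=(1+\gamma y)_+^{-1/\gamma}$, with $H_0(y)=e^{-y}$. For $p\in(0,1)$ and $t\ge0$ such that $\overline F_T(t|w)>0$, define
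$$\Delta(t|w)=\inf_{\sigma>0}\left\{\sup_{y\ge0}\left|\frac{\overline F_Y(t+\sigma y|w)}{\overline F_Y(t|w)}-H_\gamma^{p}(y)\right|+\sup_{y\ge0}\left|\frac{\overline F_C(t+\sigma y|w)}{\overline F_C(t|w)}-H_\gamma^{1-p}(y)\right|\right\}.$$
Our model is the following.

**(M)** There are $\gamma=\gamma_T(x)\in\mathbb R$ and $p=p(x)\in(0,1)$ such that, for every $z$, $\Delta(t|x,z)\to0$ as $t$ increases to the right endpoint of $\overline F_T(\cdot|x,z)$.

The conditional extreme-value indices of $Y$ and $C$ given $W=(x,z)$ are then
$$\gamma_Y(x)=\gamma/p\quad\text{and}\quad\gamma_C(x)=\gamma/(1-p).$$

Condition (M) follows from hypotheses $(M_1)$ and $(H)$ of [15], applied to $W$, when the indices do not depend on $z$. One takes $\sigma=\gamma t$ in the Fréchet DA, and $\sigma=\gamma(t-g)$ in the Weibull DA with common endpoint $g$. In the Gumbel DA it is assumed in [15] that the ratio of the hazard rates of $Y$ and $T$ converges. We require the limit $p$ to be free of $z$ and to lie in $(0,1)$, and take for $\sigma$ the auxiliary function of $T$.

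For consistency we need a locally uniform version of (M).

**(U)** For every $\varepsilon>0$ there are $t_\varepsilon\ge 0$ and a neighborhood $\mathcal V$ of $x$ such that
$$\inf_{x'\in\mathcal V}\mathbb P(T>t_\varepsilon|X=x')>0,$$
and $\Delta(t|x',z)\le\varepsilon$ for all $t\ge t_\varepsilon$, $x'\in\mathcal V$ and $z$ with $\overline F_T(t|x',z)>0$.

For example, let $Y=l(W)+s(W)Y_0$ and $C=l(W)+s(W)C_0$, where $Y_0,C_0,W$ are independent and $(Y_0,C_0)$ satisfies (M). Then (U) holds if $l$ and $s>0$ are continuous and $Z$ is independent of $X$ with compact support. The distribution of $Z$ is otherwise arbitrary.

## 3 The estimators

Let $B(x,h)$ be the closed ball with center $x$ and radius $h$. Let $N$ be the number of $X_i$ in this ball and $n_x=n\mathbb P(X\in B(x,h))$. For $1\le k<N$, let $t_k$ be the $(k+1)$th largest of the $T_i$ with $X_i\in B(x,h)$, and let $I_k$ be the set of indices of the $k$ larger ones. We use the ratios of excesses
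$$R_{i,k}=\frac{T_i-t_k}{C_i-t_k}\in(0,1],\qquad i\in I_k.$$
Under (M), the two excesses of an individual have approximately generalized Pareto distributions. The hidden covariate enters these only through a common scale $\sigma$, which cancels in the ratio.

Set $\psi(r)=(\mathbb I_{\{r<1\}},r,r^2)$ and
$$M_n(k)=\frac1k\sum_{i\in I_k}\psi(R_{i,k}),\qquad \Phi(m_0,m_1,m_2)=\frac{(1-m_0)(1-m_1)-m_0m_2/2}{m_0(m_1-m_2)}.$$
Our estimator is
$$\widehat\gamma_{Y,n}(x,k,h)=\Phi(M_n(k)),$$
with the value 0 when this is undefined. The first coordinate of $M_n(k)$ is the proportion of noncensored exceedances used in [4, 15]. The form of $\Phi$ comes from a moment identity, given in Lemma 1.

In the Weibull DA we also use a data-driven choice of $k$. Given $\nu>0$, let
$$S_n(k)=\frac1k\sum_{i\in I_k}(T_i-t_k)^\nu ,$$
and let $\widehat k$ be the smallest minimizer of $k^{-1/2}+S_n(k)$ over $\mathcal K=\{2^j:\ j\ge0,\ 2^j<N\}$. We shall see that $S_n(k)$ estimates an upper bound for the bias due to the threshold.

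## 4 Main results

### 4.1 Weak consistency

**Theorem 1.** *Assume that (M) and (U) hold, and that $h\to0$, $k\to\infty$ and $k/n_x\to0$. Then $\widehat\gamma_{Y,n}(x,k,h)\to\gamma_Y(x)$ in probability.*

Unlike condition (2) of [15], nothing here links $h$ and $k$ to the oscillation of the conditional endpoint. The next result shows that the recorded censoring times are indispensable.

**Proposition 1.** *Let $\gamma<\gamma'$ and $p\in(0,1)$. There are two distributions satisfying (M) and (U), with respective parameters $(\gamma,p)$ and $(\gamma',p)$ and with $\Delta\equiv0$, under which $(X,T,\delta)$ has the same law. The same statement holds with $(X,Y)$ in place of $(X,T,\delta)$.*

In this model, a censored sample with its censoring times can therefore identify an index which an uncensored sample of $(X,Y)$ cannot.

### 4.2 Asymptotic normality

Let $Y^*$ and $C^*$ be independent with survival functions $H_\gamma^p$ and $H_\gamma^{1-p}$, and let $R^*=(Y^*\wedge C^*)/C^*$. Denote by $m=(m_0,m_1,m_2)$ and $\Sigma$ the mean and the covariance matrix of $\psi(R^*)$. The bias is controlled by
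$$D(t)=\mathbb E\big(\Delta(t|W)\,\big|\,X\in B(x,h),\,T>t\big)$$
and
$$D_n=\sup\big\{D(t):\ 0<\mathbb P(T>t|X\in B(x,h))\le 2k/n_x\big\}.$$

**Theorem 2.** *Assume that (M) holds, and that $k\to\infty$, $k/n_x\to0$ and $\sqrt kD_n\to0$. Then*
$$\sqrt k\,\big[\widehat\gamma_{Y,n}(x,k,h)-\gamma_Y(x)\big]\xrightarrow{d}\mathcal N\big(0,V(\gamma,p)\big),\qquad V(\gamma,p)=\nabla\Phi(m)^\top\Sigma\,\nabla\Phi(m)>0.$$
*Replacing $m$ and $\Sigma$ by the empirical mean and covariance matrix of the $\psi(R_{i,k})$ gives a consistent estimator of $V(\gamma,p)$.*

The limit does not involve the hidden covariate. As an illustration, when $\gamma_Y(x)=\gamma_C(x)=-1$ one finds $V=14.4$. The variance in Theorem 2 of [15], which requires the whole covariate to be observed, is then $8.2$.

### 4.3 Optimal rates of convergence

We now turn to the Weibull DA, where the hidden covariate can move the endpoint. Fix $L,\nu>0$, $\alpha\in(0,1]$, a compact set $\Theta\subset(0,\infty)^2$ with nonempty interior, and a ball $\mathcal V$ centered at $x$. Fix also a density for $X$ which is bounded away from 0 and infinity on $\mathcal V$. Let $\mathcal P$ be the class of distributions which satisfy the following Hall-type condition.

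**(W)** There is a function $(a,b):\mathcal V\to\Theta$ with
$$|a(x')-a(x)|+|b(x')-b(x)|\le L\|x'-x\|^\alpha .$$
For every $w=(x',z)$ with $x'\in\mathcal V$, there are an endpoint $g(w)\in(0,1]$ and constants $c_Y(w),c_C(w)>0$ such that, for $0<s\le g(w)$,
$$\left|\log\frac{\overline F_Y(g(w)-s|w)}{c_Y(w)s^{a(x')}}\right|\vee\left|\log\frac{\overline F_C(g(w)-s|w)}{c_C(w)s^{b(x')}}\right|\le Ls^\nu.\tag{1}$$

Then (M) holds with $\gamma=-1/(a(x)+b(x))$ and $p=a(x)/(a(x)+b(x))$, so that $\gamma_Y(x)=-1/a(x)$. Beta distributions, as used in the simulations of [15], correspond to $\nu=1$. The measurable function $g$ and the distribution of $Z$ are otherwise unrestricted.

For $\kappa,c_0>0$ and $\beta\ge\alpha/\nu$, let $\mathcal P_\kappa$ be the subclass of $\mathcal P$ on which the following also holds.

**(R)** There is a function $\tau$ on $\mathcal V$ such that $g(x',z)\le\tau(x')$, $|\tau(x')-\tau(x)|\le L\|x'-x\|^\beta$ and
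$$\mathbb P(T>\tau(x')-s|X=x')\ge c_0s^\kappa,\qquad 0<s\le1.$$

We consider two cases.

1. $\mathcal Q=\mathcal P$, $\;r_n=(\log n)^{-\nu}$, and $h=n^{-\zeta}$ for some $\zeta\in(0,1/d)$.
2. $\mathcal Q=\mathcal P_\kappa$, $\;r_n=n^{-1/(2+d/\alpha+\kappa/\nu)}$, and $h=r_n^{1/\alpha}$.

**Theorem 3.** *In both cases,*
$$\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{\mathbb P\in\mathcal Q}\mathbb P\big(|\widehat\gamma_{Y,n}(x,\widehat k,h)-\gamma_Y(x)|>Ar_n\big)=0.$$

**Theorem 4.** *Let $\nu\le1$. In case 2, assume also that $\Theta$ has an interior point $(a,b)$ with $a+b<\kappa$, and that $c_0$ is small enough. Then in both cases there is $c_1>0$ such that*
$$\liminf_{n\to\infty}\inf_{\widetilde\gamma_n}\sup_{\mathbb P\in\mathcal Q}\mathbb P\big(|\widetilde\gamma_n-\gamma_Y(x)|\ge c_1r_n\big)\ge\frac14,$$
*where the infimum is over all estimators based on $(X_i,T_i,\delta_i,C_i)$, $1\le i\le n$.*

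The bandwidth of case 2 is allowed in case 1, so a single estimator attains both minimax rates. It requires $\nu$ to be known. We do not know whether the rates of Theorem 3 are optimal when $\nu>1$.

When nothing is hidden and $g$ is $\beta$-Hölder, the inequalities in (R) hold near $x$ for every $\kappa>1/|\gamma_T(x)|$. Writing $\rho=\nu\gamma_T(x)$, the rate obtained in [15] from $(X,T,\delta)$ for $\beta\le\alpha$ is $n^{-1/e}$, with
$$e=2+\frac1{|\rho|}+\frac d\beta+\frac d{\beta\nu}.$$
Theorem 3, applied with $\alpha\wedge\beta\nu$ in place of $\alpha$, replaces the sum of the last two terms by at most their maximum, up to an arbitrarily small loss.

Finally, the bound on the endpoint in (W) cannot be removed.

**Proposition 2.** *Let $\nu\le1$. If the requirement $g\le1$ is dropped from (W), there are two distributions satisfying (W), with different values of $\gamma_Y(x)$, under which $(X,T,\delta,C)$ has the same law.*

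## 5 Proofs

The letter $K$ denotes a positive constant which may change from line to line. It never depends on $n$ or on the distribution within the class under consideration.

We begin with the identity behind the estimator.

**Lemma 1.** *One has $m_0=p$, $m_1>m_2$ and $\Phi(m)=\gamma/p$. Moreover $V(\gamma,p)>0$.*

**Proof of Lemma 1.** The hazard rates of $Y^*$ and $C^*$ are $p/(1+\gamma y)$ and $(1-p)/(1+\gamma c)$. They are proportional, so $m_0=\mathbb P(Y^*<C^*)=p$. If $f_1$ and $f_2$ are the densities of $Y^*$ and $C^*$, the same formulas give, for almost all $y,c>0$,
$$pH_\gamma^p(y)f_2(c)-(1-p)f_1(y)H_\gamma^{1-p}(c)=\gamma(y-c)f_1(y)f_2(c).$$
Multiply by $y/c^2$ and integrate over $\{0<y<c\}$. By Tonelli's theorem, the two terms on the left give
$$p\,\mathbb E\left[\frac1{(C^*)^2}\int_0^{Y^*\wedge C^*}y\,dy\right]=\frac{pm_2}2$$
and
$$(1-p)\,\mathbb E\left[\mathbb I_{\{Y^*<C^*\}}Y^*\int_{Y^*}^{C^*}\frac{dc}{c^2}\right]=(1-p)(1-m_1).$$
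The right-hand side gives $\gamma(m_2-m_1)$. Since $R^*$ has a positive density on $(0,1)$, we have $m_1>m_2$, and $\Phi(m)=\gamma/p$ follows.

As $R^*$ also has an atom at 1, the matrix $\Sigma$ is nonsingular. Finally, the partial derivatives of $\Phi$ with respect to $m_1$ and $m_2$ add up to $-(1-p/2)/[p(m_1-m_2)]\ne0$. ∎

**Lemma 2.** *Given $N$, with $N>k$, and given $t_k=t$, the $R_{i,k}$ listed in the order of their indices are independent with a common distribution $Q_t$. This distribution satisfies*
$$\sup_r|Q_t([0,r])-\mathbb P(R^*\le r)|\le D(t).$$
*The mean and covariance matrix of $\psi$ under $Q_t$ are within $KD(t)$ of $m$ and $\Sigma$.*

**Proof of Lemma 2.** Condition also on the set of indices in the ball, on $I_k$, and on the index of the observation equal to $t_k$. This imposes a separate restriction on each observation. Those indexed by $I_k$ are therefore independent, each with the law of $(W,Y,C)$ given $\{X\in B(x,h),\,T>t\}$.

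Given $W=w$ and $T>t$, the excesses $Y-t$ and $C-t$ are independent. For $r<1$ and any $\sigma>0$,
$$\left\{\frac{T-t}{C-t}\le r\right\}=\left\{\frac{Y-t}\sigma\le r\,\frac{C-t}\sigma\right\}.$$
Replace $(Y-t)/\sigma$ by $Y^*$, and then $(C-t)/\sigma$ by $C^*$. By conditioning on the other variable, each replacement changes the probability of this event by at most the corresponding supremum in the definition of $\Delta$. Taking the infimum over $\sigma$ and integrating over $w$ proves the inequality.

The coordinates of $\psi$ and their products have bounded variation on $[0,1]$, which gives the last statement. ∎

**Proof of Theorems 1 and 2.** For large $n$, choose $u$ such that $\mathbb P(X\in B(x,h),T>u)=2k/n$. The number of observations in this set is binomial with mean $2k$, so it exceeds $k$ with probability tending to 1. On that event $N>k$ and $t_k>u$, whence $D(t_k)\le D_n$ almost surely. By Lemma 2,
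$$M_n(k)-m=O_{\mathbb P}(k^{-1/2}+D_n),$$
and the same holds for the difference between the empirical covariance matrix and $\Sigma$.

Under the hypotheses of Theorem 1, fix $\varepsilon>0$. For large $n$, condition (U) gives $B(x,h)\subset\mathcal V$ and $\mathbb P(T>t_\varepsilon|X\in B(x,h))>2k/n_x$. Every $t$ in the definition of $D_n$ then exceeds $t_\varepsilon$, so $D_n\le\varepsilon$. Thus $M_n(k)\to m$ in probability, and Lemma 1 gives Theorem 1.

Under the hypotheses of Theorem 2, condition on any sequence of thresholds $t$ with $D(t)\le D_n$. Then $M_n(k)$ is the mean of $k$ independent and identically distributed bounded vectors, with mean $m+o(k^{-1/2})$ and covariance matrix $\Sigma+o(1)$. By Lindeberg's theorem, $\sqrt k(M_n(k)-m)$ converges to $\mathcal N(0,\Sigma)$. Since the sequence of thresholds is arbitrary, the convergence also holds unconditionally. The delta method and Lemma 1 complete the proof. ∎

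**Proof of Proposition 1.** Let $\mathrm{Be}$ and $\mathrm{Ga}$ denote independent beta and gamma variables. Up to a constant factor, a variable with survival function $H_\gamma$ is $\mathrm{Be}(1,-1/\gamma)$ if $\gamma<0$, $\mathrm{Ga}(1)$ if $\gamma=0$, and $\mathrm{Ga}(1)/\mathrm{Ga}(1/\gamma)$ if $\gamma>0$. For $0<s<s'$, recall the identities in distribution
$$\mathrm{Be}(1,s)\,\mathrm{Be}(1+s,s'-s)=\mathrm{Be}(1,s'),\qquad \mathrm{Be}(1,s)\,\mathrm{Ga}(1+s)=\mathrm{Ga}(1),$$
$$\mathrm{Be}(s,s'-s)\,\mathrm{Ga}(s')=\mathrm{Ga}(s).$$
They show that $H_{\gamma'}$ is a scale mixture of $H_\gamma$ whenever $\gamma<\gamma'$. There is thus $Z>0$, independent of $(Y^*,C^*)$, such that $Z(Y^*\wedge C^*)$ has survival function $H_{\gamma'}$.

Take $(Y,C)=Z(Y^*,C^*)$, with $X$ independent of everything else. Then $\Delta\equiv0$ for the parameters $(\gamma,p)$. Since the hazards are proportional, $\delta$ is a Bernoulli variable with parameter $p$, independent of $T$. Hence $(X,T,\delta)$ has the same law as in the model with constant $Z$ and survival functions $H_{\gamma'}^p$ and $H_{\gamma'}^{1-p}$.

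For the second statement, note that $H_\gamma^p(y)=H_{\gamma/p}(py)$. We may therefore choose $Z$ so that $ZY^*$ has survival function $H_{\gamma'}^p$. ∎

The next lemma bounds the bias by a quantity which can be estimated, although the endpoints are hidden.

**Lemma 3.** *Under (W), if $B(x,h)\subset\mathcal V$, then*
$$D(t)\le Kh^\alpha+K\,\mathbb E\big((T-t)^\nu\,\big|\,X\in B(x,h),\,T>t\big).$$

**Proof of Lemma 3.** Let $w=(x',z)$ with $x'\in B(x,h)$ and $s=g(w)-t>0$. Take $\sigma=-\gamma s$ and put $v=1+\gamma y$. If $v\le0$, both terms compared in $\Delta$ vanish. If $v\in(0,1]$, then $t+\sigma y=g(w)-sv$ and $H_\gamma^p(y)=v^{a(x)}$.

By (1), the logarithms of $\overline F_Y(g(w)-sv|w)/\overline F_Y(t|w)$ and $v^{a(x')}$ differ by at most $2Ls^\nu$. Both numbers are at most 1, so they too differ by at most $2Ls^\nu$. Also $|v^{a(x')}-v^{a(x)}|\le Kh^\alpha$. The same argument applies to $C$, so
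$$\Delta(t|w)\le K(h^\alpha+s^\nu).$$
On the other hand, (1) gives
$$\mathbb P(T-t>s/2\,|\,W=w,T>t)\ge2^{-a(x')-b(x')}e^{-4L}.$$
Hence $s^\nu\le K\,\mathbb E((T-t)^\nu|W=w,T>t)$. It remains to integrate over $w$. ∎

**Proof of Theorem 3.** We first show that, for some constant $K_1$,
$$\min_{k\in\mathcal K}\{k^{-1/2}+S_n(k)\}\le K_1r_n\tag{2}$$
with probability tending to 1, uniformly over $\mathcal Q$.

In case 1, let $2^J=\max\mathcal K$. Since $n_x$ has order $n^{1-\zeta d}$, we have $J\ge(\log n)/K$ with probability tending to 1. Let $j^*$ maximize $t_{2^j}+2j/J$ over $0\le j\le J$. All thresholds lie in $[0,1]$, so comparison with $j=J$ gives $j^*\ge J/2$. For $j<j^*$ we have
$$t_{2^j}-t_{2^{j^*}}\le2(j^*-j)/J.$$
The observations in the ball whose ranks from the top are $2^j+1,\dots,2^{j+1}$ do not exceed $t_{2^j}$. Therefore
$$S_n(2^{j^*})\le2^{-j^*}+\sum_{i\ge1}2^{-i}(2i/J)^\nu\le KJ^{-\nu}.$$
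As $2^{-j^*/2}\le 2^{-J/4}$, this proves (2).

In case 2, let $k$ be the power of 2 in $[r_n^{-2},2r_n^{-2})$, and set
$$u=\tau(x)-Lh^\beta-K_2r_n^{1/\nu}.$$
By (R), the expected number of observations in the ball with $T_i>u$ is at least
$$K^{-1}K_2^\kappa\,nh^dr_n^{\kappa/\nu}=K^{-1}K_2^\kappa r_n^{-2}.$$
This exceeds $2k$ if $K_2$ is large. With probability tending to 1 we then have $k\in\mathcal K$ and $t_k>u$. Since $\beta\nu\ge\alpha$, it follows that
$$S_n(k)\le(2Lh^\beta+K_2r_n^{1/\nu})^\nu\le Kr_n,$$
which proves (2).

Now, for $k\in\mathcal K$, let $\xi_k$ be the Euclidean distance between $(M_n(k),S_n(k))$ and its conditional expectation given $(N,t_k)$. By the proof of Lemma 2, its four coordinates are means of $k$ conditionally independent variables in $[0,1]$. Thus $\mathbb E(\xi_k|N)\le k^{-1/2}$. Lemmas 2 and 3 give, for every $k\in\mathcal K$,
$$\|M_n(k)-m\|\le K\big(h^\alpha+S_n(k)+\xi_k\big).$$
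On the event (2), we have $S_n(\widehat k)\le K_1r_n$ and $\widehat k\ge(K_1r_n)^{-2}$. Hence
$$\|M_n(\widehat k)-m\|\le Kr_n+K\sum_{k\in\mathcal K,\ k\ge(K_1r_n)^{-2}}\xi_k.$$
The last sum has expectation at most $4K_1r_n$. By Markov's inequality, $M_n(\widehat k)-m=O_{\mathbb P}(r_n)$ uniformly over $\mathcal Q$.

Finally, $m$ is a continuous function of $(a(x),b(x))\in\Theta$. It ranges over a compact set on which $m_0(m_1-m_2)>0$, and $\Phi$ is Lipschitz on a neighborhood of this set. Lemma 1 concludes the proof. ∎

The proof of Theorem 4 rests on moving a fractional integration of small order $\varepsilon$ from the tail of $C$ to the tail of $Y$. This is a form of the classical fractional integration by parts (see Samko et al. [14]). It leaves the joint distribution unchanged on $\{Y<C\}$, which is where $Y$ is observed. The kernel has to be corrected so that the new tail of $Y$ still satisfies (1).

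Fix $a,b>0$ with $a$ not an integer, $\eta\in(0,1]$, and an integer $q>a+2$. Let $\lambda\ge4$, and let $\mu$ be a positive, continuously differentiable function on $(-\infty,1]$ with $|\mu'|\le K_0\lambda\mu$. In this construction, $\varepsilon>0$ is sufficiently small. All constants, including the upper bound on $\varepsilon$, depend only on $a,b,\eta,q,\nu$ and $K_0$.

Define $\pi_0,\dots,\pi_q$ by the partial fraction expansion, in the variable $\theta$,
$$\frac1{\theta+\varepsilon}\prod_{j=0}^{q-1}\frac{(j+1)(a-j-\theta)}{(a-j+\varepsilon)(\theta+\varepsilon+j+1)}=\sum_{i=0}^q\frac{\pi_i}{\theta+\varepsilon+i}.$$
Computing residues shows that $\pi_0=1$ and $|\pi_i|\le K$. Taking $\theta=a-j$ gives
$$\sum_{i=0}^q\frac{\pi_i}{a+\varepsilon+i-j}=0,\qquad0\le j<q.\tag{3}$$
For $0<v\le1$, set
$$\Pi(v)=\sum_{i=0}^q\pi_iv^i,\qquad\chi(v)=\varepsilon v^{\varepsilon-1}\Pi(v).$$
For $z<1$ let $\ell(z)=\lambda(1-z)\wedge1$ and $\omega(z)=\ell(z)^{\eta-1}$, and let $\omega(z)=0$ for $z\ge1$. For $0<z<1$ and $s>0$, define
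$$G_C(s|z)=\int_0^1\chi(v)\frac{\mu(z-v/\lambda)}{\mu(z)}(s-v/\lambda)_+^b\,dv,$$
$$\widetilde G_Y(s|z)=\int_0^1\chi(v)\frac{\omega(z+v/\lambda)}{\omega(z)}(s+v/\lambda)^a\,dv,$$
and
$$G_Y(s|z)=\begin{cases}(\lambda s)^{a+\varepsilon}\,\widetilde G_Y(1/\lambda|z)&\text{if }z>1-2/\lambda\text{ and }s<1/\lambda,\\ \widetilde G_Y(s|z)&\text{otherwise.}\end{cases}$$

Say that a function $G$ is *of type $e$* if
$$G(s)=s^e(\lambda s\wedge1)^\varepsilon\varrho(\lambda s),$$
where $\varrho$ is continuous and piecewise continuously differentiable, with $\varrho(u)=1+O(\varepsilon)$ and $u\varrho'(u)=O(\varepsilon(u\wedge1))$ uniformly in $u>0$. For $e\in\{a,b\}$ and $\nu\le1$, such a function satisfies
$$G'(s)=es^{e-1}(\lambda s\wedge1)^\varepsilon(1+O(\varepsilon)),\qquad\left|\frac{sG'(s)}{G(s)}-e-\varepsilon\right|\le K\varepsilon(\lambda s\wedge1)\le K\varepsilon\lambda^\nu s^\nu.\tag{4}$$
In particular $G$ is increasing. Dividing the last bound by $s$ and integrating gives, for some $c_G>0$,
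$$\left|\log\frac{G(s)}{c_Gs^{e+\varepsilon}}\right|\le K\varepsilon\lambda^\nu s^\nu,\qquad s>0.\tag{5}$$

**Lemma 4.** *Uniformly in $z\in(0,1)$, the function $G_C(\cdot|z)$ is of type $b$ and the function $\ell(z)^{-\varepsilon}G_Y(\cdot|z)$ is of type $a$.*

**Proof of Lemma 4.** We use the elementary implication
$$|\phi(v)-1|\le Kv(1-v)^{\eta-1}\ \text{ on }(0,1)\quad\Longrightarrow\quad\int_0^1\varepsilon v^{\varepsilon-1}\phi(v)\,dv=1+O(\varepsilon).\tag{6}$$
Write $u=\lambda s$, and let $\phi_z(v)=\Pi(v)\mu(z-v/\lambda)/\mu(z)$. This function equals 1 at 0 and has a uniformly bounded derivative on $[0,1]$. The function $\varrho$ associated with $G_C$ is
$$\varrho(u)=\begin{cases}\displaystyle\int_0^1\varepsilon v^{\varepsilon-1}\phi_z(uv)(1-v)^b\,dv&\text{if }u\le1,\\[2mm] \displaystyle\int_0^1\varepsilon v^{\varepsilon-1}\phi_z(v)(1-v/u)^b\,dv&\text{if }u\ge1.\end{cases}$$
By (6), $\varrho=1+O(\varepsilon)$. Differentiation in $u$ produces a factor $v$ in both integrands. It follows that $\varrho'(u)=O(\varepsilon)$ for $u<1$. Using $(1-v/u)^{b-1}\le1+(1-v)^{b-1}$, it also follows that $u\varrho'(u)=O(\varepsilon)$ for $u>1$. This proves the first claim.

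Next, with $\ell=\ell(z)$, a change of variables gives $\widetilde G_Y(s|z)=\ell^\varepsilon s^a\varrho_1(u)$, where
$$\varrho_1(u)=\int_0^1\varepsilon v^{\varepsilon-1}\,\Pi(\ell v)\,\frac{\omega(z+\ell v/\lambda)}{\omega(z)}\,(1+\ell v/u)^a\,dv.$$
The ratio of weights lies between 1 and $(1-v)^{\eta-1}$, and $(1-v)^{\eta-1}-1\le v(1-v)^{\eta-1}$. By (6) and differentiation,
$$\varrho_1(u)=1+O(\varepsilon)\quad\text{and}\quad u\varrho_1'(u)=O(\varepsilon)\qquad\text{for }u\ge1/2.$$
This settles the case $z>1-2/\lambda$, for which $\varrho(u)=\varrho_1(u\vee1)$. It also settles the range $u\ge1/2$ when $z\le1-2/\lambda$, for which $\varrho(u)=(u\wedge1)^{-\varepsilon}\varrho_1(u)$.

It remains to consider $z\le1-2/\lambda$ and $u\le1/2$. All the weights then equal 1, and
$$\lambda^aG_Y(s|z)=\int_0^1\chi(v)(u+v)^a\,dv.$$
For $0<u<1$ and $\theta>0$ with $a+\theta\notin\mathbb Z$, one has
$$\int_0^1v^{\theta-1}(u+v)^a\,dv=\frac{\Gamma(\theta)\Gamma(-a-\theta)}{\Gamma(-a)}u^{a+\theta}+\sum_{j\ge0}\binom aj\frac{u^j}{a+\theta-j}.$$
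Indeed, for complex $a$ with real part less than $-\theta$, write the integral as $\int_0^\infty-\int_1^\infty$. The first term is a beta integral and the second is expanded by the binomial series. The formula extends to the other values of $a$ by analytic continuation.

Apply it with $\theta=\varepsilon+i$ and sum over $i$. By (3), the terms with $j<q$ cancel, and
$$\begin{aligned}\varrho(u)={}&\frac{\Gamma(1+\varepsilon)\Gamma(-a-\varepsilon)}{\Gamma(-a)}+\varepsilon\sum_{i=1}^q\pi_i\frac{\Gamma(\varepsilon+i)\Gamma(-a-\varepsilon-i)}{\Gamma(-a)}u^i\\&+\varepsilon\sum_{j\ge q}\binom aj\left(\sum_{i=0}^q\frac{\pi_i}{a+\varepsilon+i-j}\right)u^{j-a-\varepsilon}.\end{aligned}$$
Since $a+\varepsilon$ stays away from the integers, the first term is $1+O(\varepsilon)$ and the coefficients in both sums are uniformly bounded. All the exponents in these sums are at least 1. Thus $\varrho=1+O(\varepsilon)$ and $\varrho'=O(\varepsilon)$ on $(0,1/2]$. ∎

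Lemma 4 allows us to define two distributions of $(Z,Y,C)$, with $0<Y,C<Z<1$. For $0\le y,c<z<1$, set
$$\begin{aligned}P_1(Z\in dz,Y>y,C>c)&=\Lambda_1^{-1}\mu(z)\omega(z)\,(z-y)^a\,G_C(z-c|z)\,dz,\\ P_2(Z\in dz,Y>y,C>c)&=\Lambda_2^{-1}\mu(z)\omega(z)\,G_Y(z-y|z)\,(z-c)^b\,dz,\end{aligned}\tag{7}$$
where $\Lambda_1$ and $\Lambda_2$ are normalizing constants.

Under both distributions, $Y$ and $C$ are independent given $Z$, with common endpoint $Z$. By (5), they satisfy (1) with $K\varepsilon\lambda^\nu$ in place of $L$. The exponents are $(a,b+\varepsilon)$ under $P_1$ and $(a+\varepsilon,b)$ under $P_2$. For $\varepsilon=0$ we set $G_Y(s|z)=s^a$ and $G_C(s|z)=s^b$, so that $P_1=P_2$.

Write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance, and let $P_i^o$ be the law of $(T,\delta,C)$ under $P_i$.

**Lemma 5.** *One has $\Lambda_1=\Lambda_2=:\Lambda$ and*
$$d_H^2(P_1^o,P_2^o)\le K\varepsilon^2\,\frac{\mu(1)}{\Lambda\,\lambda^{a+b+1}}.$$

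**Proof of Lemma 5.** Let $\Psi_i(y,c)$ be the density in $c$ of $\Lambda_iP_i(Y>y,C\in dc)$. Below, $s_+^{b-1}$ stands for $s^{b-1}\mathbb I_{\{s>0\}}$. For $0\le y\le c<1$, Fubini's theorem and the substitution of $z+v/\lambda$ for $z$ give
$$\begin{aligned}\Psi_1(y,c)&=\int_0^1\!\!\int\chi(v)\,\mu(z-v/\lambda)\,\omega(z)\,(z-y)^a\,b\,(z-v/\lambda-c)_+^{b-1}\,dz\,dv\\&=\int_0^1\!\!\int\chi(v)\,\mu(z)\,\omega(z+v/\lambda)\,(z+v/\lambda-y)^a\,b\,(z-c)_+^{b-1}\,dz\,dv\\&=\int_c^1\mu(z)\omega(z)\,\widetilde G_Y(z-y|z)\,b\,(z-c)^{b-1}\,dz.\end{aligned}\tag{8}$$
Let $t^*=1-3/\lambda>0$. The quantities $\widetilde G_Y(z-y|z)$ and $G_Y(z-y|z)$ can differ only if $y>t^*$. Hence
$$\Psi_1(y,c)=\Psi_2(y,c)\qquad\text{for }0\le y\le c\wedge t^*.$$
Taking $y=0$ and integrating in $c$ shows that $\Lambda_1=\Lambda_2$. The same identity then shows that $(T\wedge t^*,C)$ has the same law under $P_1$ and $P_2$. Thus $P_1^o$ and $P_2^o$ coincide on $\{T\le t^*\}$.

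Let $f_1$ and $f_2$ now denote the densities of $(Z,Y,C)$ under $P_1$ and $P_2$. The Hellinger distance between finite measures does not increase under a measurable map, so
$$d_H^2(P_1^o,P_2^o)\le\int_{\{t^*<y,c<z<1\}}(\sqrt{f_1}-\sqrt{f_2})^2.$$
Put $u_1=\lambda(z-y)$, $u_2=\lambda(z-c)$, $u_3=\lambda(1-z)$ and
$$f_0=\Lambda^{-1}\mu(z)\omega(z)\,ab\,(z-y)^{a-1}(z-c)^{b-1}.$$
By (4) and Lemma 4,
$$f_1=f_0\,(u_2\wedge1)^\varepsilon(1+O(\varepsilon)),\qquad f_2=f_0\,(u_1\wedge1)^\varepsilon(u_3\wedge1)^\varepsilon(1+O(\varepsilon)).$$
On the domain of integration, each $u_i$ lies in $(0,3)$ and $\mu(z)\le K\mu(1)$. Since $1-u^\varepsilon\le\varepsilon|\log u|$ for $u\le1$, the integral is at most
$$K\varepsilon^2\frac{\mu(1)}{\Lambda\lambda^{a+b+1}}\int_{(0,3)^3}u_1^{a-1}u_2^{b-1}(u_3\wedge1)^{\eta-1}\Big(1+\sum_{i=1}^3|\log u_i|\Big)^2du.$$
The last integral is finite. ∎

**Proof of Theorem 4.** We use Le Cam's two-point bound (see Tsybakov [16], Chapter 2). Suppose that two distributions in $\mathcal Q$ have values of $\gamma_Y(x)$ at least $2c_1r_n$ apart, and that the laws of one observation satisfy $nd_H^2\le1/4$. The total variation distance between the two samples is then at most $1/2$. Any estimator therefore errs by at least $c_1r_n$, with probability at least $1/4$, under one of the two distributions.

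Choose an interior point $(a,b)$ of $\Theta$ with $a$ not an integer and, in case 2, with $a+b<\kappa$. Let $c_2>0$ be a small constant.

In case 1, take
$$\eta=1,\qquad\lambda=\log n,\qquad\mu(z)=e^{-\lambda z},\qquad\varepsilon=c_2\lambda^{-\nu}=c_2r_n.$$
Let $(Z,Y,C)$ have distribution $P_1$ or $P_2$, independently of $X$. By (5), both distributions belong to $\mathcal P$ for small $c_2$ and large $n$. Their indices $-1/a$ and $-1/(a+\varepsilon)$ are at least $\varepsilon/K$ apart.

Restricting the integral which defines $\Lambda_1$ to $(1/\lambda,2/\lambda)$ gives $\Lambda\ge\lambda^{-a-b-1}/K$. By Lemma 5,
$$nd_H^2\le Kn\varepsilon^2e^{-\lambda}=K\varepsilon^2\to0.$$
This proves the result in case 1.

In case 2, fix $\eta\in(0,1]$ with $\eta<\kappa-a-b$, and take
$$\lambda=r_n^{-1/\nu},\qquad\mu(z)=(1+1/\lambda-z)^{\kappa-a-b-1},\qquad\varepsilon(x')=c_2(h-\|x'-x\|)_+^\alpha,$$
where $h=r_n^{1/\alpha}$. Given $X=x'$, let $(Z,Y,C)$ have distribution $P_1$ or $P_2$, constructed with $\varepsilon=\varepsilon(x')$. The function $\varepsilon(\cdot)$ is $\alpha$-Hölder with constant $c_2$, and $\varepsilon(x')\lambda^\nu\le c_2$. Hence (W) holds for small $c_2$ and large $n$. The two values of $\gamma_Y(x)$ are at least $c_2r_n/K$ apart.

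We now check (R) with $\tau\equiv1$. Since $\kappa>a+b$, the integral $\int_0^1\mu\omega$ is bounded, and so $\Lambda\le K$. Restricting to $z\in(1/4,1/2)$ gives $\Lambda\ge1/K$. For $0<s\le1$, integrate (7) with $y=c=1-s$ over $z\in(1-s/2,1-s/4)$. Lemma 4 yields, for $i=1,2$,
$$\begin{aligned}P_i(T>1-s)&\ge K^{-1}s^{a+b+1}(s+1/\lambda)^{\kappa-a-b-1}(\lambda s\wedge1)^{\eta-1+2\varepsilon}\\&\ge K^{-1}s^\kappa(\lambda s\wedge1)^{a+b+\eta+2\varepsilon-\kappa}.\end{aligned}$$
The last exponent is negative for large $n$. Thus (R) holds whenever $c_0\le1/K$.

Finally, the two conditional distributions agree outside $B(x,h)$, and $\mu(1)\lambda^{-a-b-1}=\lambda^{-\kappa}$. Integrating the bound of Lemma 5 over $x'$ gives
$$nd_H^2\le Knh^d(c_2r_n)^2\lambda^{-\kappa}=Kc_2^2\,n\,r_n^{2+d/\alpha+\kappa/\nu}=Kc_2^2.$$
This is at most $1/4$ for small $c_2$, which completes the proof. ∎

**Proof of Proposition 2.** Repeat the construction on $z\in(0,\infty)$, with $\lambda=1$, $\mu(z)=e^{-z}$, $\ell\equiv\omega\equiv1$ and $G_Y=\widetilde G_Y$. The proof of Lemma 4, in the case where all the weights equal 1, shows that $G_C$ and $G_Y$ are of types $b$ and $a$.

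The measures in (7) are therefore finite, and by (5) they satisfy (1) for a small fixed $\varepsilon>0$. Identity (8) now gives $\Psi_1(y,c)=\Psi_2(y,c)$ for all $0\le y\le c$. Hence $(T,\delta,C)$ has the same law under $P_1$ and $P_2$, while the indices of $Y$ are $-1/a$ and $-1/(a+\varepsilon)$. It remains to take $(a,b)$ in the interior of $\Theta$, with $a$ not an integer, and $X$ independent of $(Z,Y,C)$. ∎
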